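# CUTTING A SCHEDULE AT MANY INSTANTS: RESOURCE-CONSTRAINED PROJECT SCHEDULING WITH FEW DISTINCT DURATIONS

Claude

*Autonomous unpublished manuscript*

The cutset dominance rule of Demeulemeester and Herroelen cuts a schedule at one instant and records the finish time of every activity in progress there. This paper asks how much can be gained by cutting at many instants at once. The answer is governed by the number $\delta$ of distinct activity durations, whatever their size. Already for $\delta=2$ their procedure may save $n^{\Omega(n)}$ cutsets on a project with $n$ activities. For $2\le\delta\le\frac12\log n$ we describe a procedure that minimizes project duration in polynomial space and, up to a polynomial factor, in time
$$2^{O(n\delta\log((\log n)/\delta))}.$$
It allows arbitrary precedence constraints and any number of resource types. The bound is $(\log n)^{O(n)}$ for fixed $\delta$ and $n^{o(n)}$ for $\delta=o(\log n)$. Throughout this range the exponent is best possible, up to a constant factor, for pure dynamic programs that generate exactly those optimal schedules in which activities start at time zero or at completion times. This lower bound needs no complexity assumption and uses one resource type with large requirements. It does not apply to arbitrary algorithms.

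(PROJECT MANAGEMENT—RESOURCE CONSTRAINTS; DYNAMIC PROGRAMMING—LOWER BOUNDS; ANALYSIS OF ALGORITHMS)

## 1. Introduction

We consider the scheduling of a single project whose activities cannot be interrupted, obey precedence constraints, and draw on renewable resources of constant availability. The project duration is to be minimized.

The branch-and-bound procedure of Demeulemeester and Herroelen (1992) owes much of its speed to *cutset dominance*. At a decision point it saves the unscheduled activities whose predecessors have all been scheduled, together with the finish times of the activities in progress. A later partial schedule with the same cutset and no better times is discarded. Cohen et al. (2026) confirm experimentally how much is gained by recognizing repeated states. There are at most $2^n$ cutsets, so any faster growth of the saved information comes from the finish times. It is natural to ask whether these times have to be recorded, or whether they are only the price of cutting at a single instant.

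Exponential-time scheduling algorithms are surveyed by T'kindt et al. (2022). Enumerating activity lists solves our problem in $n!$ polynomial steps. If no duration exceeds $d_{\max}$, recording the progress of each activity gives $(d_{\max}+1)^n$ states. Van Bevern et al. (2016) obtain better bounds when the precedence order is narrow and activities start near their earliest start times. Tarhan et al. (2023) analyze the Demeulemeester–Herroelen scheme for parallel machines when durations are small and few time windows overlap. For unit jobs on identical machines there are faster algorithms (Nederlof et al. 2022), and polynomial ones have been announced for a fixed number of machines (OpenAI 2026, Jansen 2026). Algorithms for few distinct processing times, such as those of Mnich and Wiese (2015), treat jobs of equal length as interchangeable, which precedence constraints do not permit. We know of no earlier $n^{o(n)}$ bound for our problem, even with two distinct durations of arbitrary size.

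The idea closest to ours comes from graph bandwidth. Feige (2000) and Cygan and Pilipczuk (2008) first locate each vertex coarsely and then fill the positions in the order of their residues modulo one fixed length. We must handle several unrelated lengths at once, and we do so by ball growing (Awerbuch 1985) in the group that the durations generate. Our lower bound uses the rectangle method for pure dynamic programs and decomposable circuits (Jerrum and Snir 1982, Jukna 2015, Bova et al. 2016). It also borrows random Cayley graphs from Alon and Roichman (1994) and the device of fixing multiplicities from Cygan et al. (2017). Such bounds were customarily based on the Exponential Time Hypothesis, but refutations of that hypothesis have been announced (see Kundu et al. 2026). We use neither the hypothesis nor its refutations.

The procedure is developed in §2. Its running time and the matching lower bound are given in §3, and §4 offers conclusions.

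## 2. A Multiple-Cut Procedure

Dummy activities are omitted. We seek integer start times $s_i\ge0$ that solve

$$\min\ \max_i\,(s_i+d_i) \tag{1}$$

subject to

$$s_i+d_i\le s_j,\qquad (i,j)\in H, \tag{2}$$

$$\sum_{i:\ s_i\le t<s_i+d_i} r_{ik}\le b_k,\qquad t=0,1,\ldots,\quad k=1,\ldots,K, \tag{3}$$

where

- $d_i$ = duration of activity $i=1,\ldots,n$, a positive integer,
- $H$ = acyclic set of precedence pairs,
- $b_k$ = availability of resource type $k$,
- $r_{ik}$ = requirement of activity $i$ for type $k$, an integer with $0\le r_{ik}\le b_k$.

The durations take at most $\delta$ distinct values. Logarithms are binary, and period $t$ is the interval $[t,t+1)$.

### 2.1. *The Search Process*

Two durations are enough to defeat a cut at one instant. Let the project $P_N$ consist of $N$ chains $a_i\to c_i\to a'_i$ with durations $1,N,1$. There is one resource, of availability 1. Activities $a_i$ and $a'_i$ require one unit of it, and $c_i$ requires none.

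THEOREM 1. *For $N\ge5$, the procedure of Demeulemeester and Herroelen (1992), with all its bounds and dominance rules and an infinite initial upper bound, saves at least $N!/6$ cutsets on $P_N$.*

PROOF. See Appendix 1.

Our procedure first decides when things happen, and only then which activity happens when. An *event schedule* is one in which every activity starts at time zero or at the completion of another activity. The *skeleton* of a schedule is the multiset of intervals $[s_i,s_i+d_i]$, with the names of the activities removed. Its members are called *slots*.

THEOREM 2. *Some optimal schedule is an event schedule. The skeletons of all event schedules can be listed, possibly with repetitions, in polynomial space and at most $(4\delta)^n$ polynomial steps.*

PROOF. See Appendix 1.

Fix a skeleton. An *assignment* is a bijection from activities to slots that respects durations. To remove ties, number the slots $q=1,\ldots,n$ and replace slot $q$, say $[t,t+d]$, by

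$$\Big[\,t+\frac{q}{2n+1},\ \ t+d-\frac12+\frac{q}{2n+1}\,\Big]. \tag{4}$$

All $2n$ ends are now distinct, and there are still at most $\delta$ lengths. An assignment *passes the test* at the left end $y$ of a slot if two conditions hold:

- every predecessor of the activity in that slot occupies a slot ending before $y$;
- the activities whose slots contain $y$ together respect all resource availabilities.

The next theorem tells us where to cut. It divides the time axis into intervals, called *cells*, and colors them. A slot is *split* if its two ends have different colors. A slot may pass over cells of other colors without being split.

THEOREM 3. *Let $0<\varepsilon\le\frac12$ be rational, let $V=(10/\varepsilon)^{2\delta}$, and let $n\ge V/\varepsilon$. Suppose that $n$ slots have distinct rational ends and at most $\delta$ lengths. In polynomial time one can divide the line into at most $\kappa=9V^2/\varepsilon$ cells and color the cells so that each color contains at most $\varepsilon n$ ends and at most $2\varepsilon n$ slots are split.*

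PROOF. See Appendix 1.

The number of cells depends neither on $n$ nor on the sizes of the durations.

A *placement* plays the role of a saved cutset. It names an activity of the right duration for each split slot, using no activity twice. To every other activity it gives only a start cell and a finish cell, both of one color. Thus exact times are recorded for at most $2\varepsilon n$ activities, although nearly all activities may be in progress at some of the cuts.

Given a placement, a *local arrangement* for color $\gamma$ is a bijection from the activities with cells of color $\gamma$ to the unsplit slots of that color. It must respect the durations and the prescribed cells. Assignments correspond one to one to the choices of a placement and a local arrangement for each color.

THEOREM 4. *An assignment gives a feasible schedule if and only if it passes all tests. The outcome of a test at a point of color $\gamma$ is determined by the placement and the local arrangement for $\gamma$.*

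PROOF. See Appendix 1.

Once the placement is fixed, the colors can therefore be searched independently.

### 2.2. *The Algorithm*

We assume $2\le\delta\le\frac12\log n$.

*Step* 1. Set $\varepsilon=\delta/\lfloor\log n\rfloor$ and $V=(10/\varepsilon)^{2\delta}$. Note that $\varepsilon\le\frac12$.

*Step* 2. Take the next skeleton listed by Theorem 2 and apply (4). If none remains, stop and return the shortest schedule recorded.

*Step* 3. If $n<V/\varepsilon$, test all assignments, record a feasible one if there is any, and go to Step 2. Otherwise compute the cells and colors of Theorem 3.

*Step* 4. Take the next placement. If none remains, go to Step 2.

*Step* 5. For each color separately, look for a local arrangement that passes all tests of that color. If some color has none, go to Step 4.

*Step* 6. Combine the placement and the local arrangements into a schedule. Record it and go to Step 2.

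Only the shortest schedule recorded so far is kept in memory.

### 2.3. *Numerical Example*

Consider $P_{10}$. Its optimal duration is 21, and it has $10!=3{,}628{,}800$ optimal schedules, one for each order of the chains. Their common skeleton consists of the slots $A_t=[t-1,t]$, $C_t=[t,t+10]$ and $A'_t=[t+10,t+11]$ for $t=1,\ldots,10$. At time 10.5 all ten long activities are in progress, and their finish times reveal the whole order. A single cut there merges no two optimal schedules.

The example is too small for Theorem 3, so we choose the cells by hand. After applying (4), cut at 5.5, 10.5 and 15.5, and color the four cells red, blue, red, blue. The slots $C_1,\ldots,C_5$ have two red ends, and $C_6,\ldots,C_{10}$ have two blue ends. Only $A_6$ and $A'_5$ are split.

A successful placement selects five red chains, the red chain that uses $A'_5$, and the blue chain that uses $A_6$. There are $252\cdot5\cdot5=6300$ such placements. For each of them, each color has $4!=24$ passing local arrangements, found independently of the other color. This accounts for all $6300\cdot24\cdot24=10!$ schedules.

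## 3. Complexity Results

Write $\lambda=(\log n)/\delta$. All constants hidden in $O$, $\Omega$ and $\Theta$ in Theorems 5 and 6 are absolute.

THEOREM 5. *For $2\le\delta\le\frac12\log n$, the algorithm solves (1)–(3) in polynomial space and in time $2^{O(n\delta\log\lambda)}$ times a polynomial in the input length.*

PROOF. See Appendix 1.

The exponent balances two costs. Naming cells takes $O(\delta\log(1/\varepsilon))$ bits per activity, while filling the split slots takes $O(\varepsilon\log n)$ bits per activity. For fixed $\delta$ the result is $O(n\log\log n)$. One might expect a cleverer decomposition to remove the double logarithm. It cannot, in the following sense.

A *pure dynamic program* is an acyclic circuit. Each gate has a set of activities as its *scope* and generates a set of start-time vectors on that scope. There are three kinds of gates:

- an *input* generates one start time for one activity;
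- a *union* unites the sets of two gates with the same scope;
- a *product* forms the Cartesian product of the sets of two gates with disjoint scopes.

The size of the program is its number of gates. Reading unions as minima and products as sums gives a recursion that minimizes any sum of start-time costs over the generated schedules. The model is a form of the decomposable circuits of Darwiche (2001). It includes layered decision diagrams and divide-and-conquer recursions that treat the activities in any order. The circuit may depend arbitrarily on the project.

Let $\Phi(n,\delta)$ be the least number such that, for every project with $n$ activities and at most $\delta$ durations, some pure dynamic program of at most that size generates exactly the optimal event schedules.

THEOREM 6. *For all sufficiently large $n$ and all $2\le\delta\le\frac12\log n$,*
$$\Phi(n,\delta)=2^{\Theta(n\delta\log\lambda)}.$$
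*The lower bound is attained by projects with one resource type and requirements of $O(n\log n)$ bits, in which every optimal schedule is an event schedule.*

PROOF. See Appendix 1.

Table 1 lists some cases. Its last line also uses the monotonicity of $\Phi$ in $\delta$ and the fact that there are at most $n^n$ event schedules. In particular, $\Phi(n,\delta)=n^{o(n)}$ holds exactly when $\delta=o(\log n)$.

TABLE 1. *Worst-Case Size of the Smallest Pure Dynamic Program*

| Number of distinct durations | $\log\Phi(n,\delta)$ |
|---|---|
| any constant $\delta\ge2$ | $\Theta(n\log\log n)$ |
| $\lfloor\sqrt{\log n}\rfloor$ | $\Theta(n\sqrt{\log n}\,\log\log n)$ |
| $\Omega(\log n)$ | $\Theta(n\log n)$ |

Theorem 6 does not cover methods that discard some optimal event schedules, as bounding and dominance rules do. Nor does it cover methods that use algebraic cancellation. The original procedure is treated directly in Theorem 1.

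## 4. Conclusions

When a project has few distinct durations, almost none of the finish times saved by the cutset rule have to be recorded exactly. For fixed $\delta$, a polylogarithmic number of cuts and $O(n/\log n)$ exact times separate any skeleton into small independent parts. This lowers the worst-case effort from $n^{\Theta(n)}$ to $(\log n)^{O(n)}$. Within pure dynamic programming as defined in §3, the dependence of the exponent on both $n$ and $\delta$ is now determined up to a constant factor.

The constants in Theorem 3 are large, and the procedure has not been implemented. We make no claim about its speed on benchmark projects. We also leave two questions open: whether a method outside the pure model solves the two-duration problem in time $2^{O(n)}$, and whether Theorem 6 holds for unit requirements, that is, for identical parallel machines.

## Appendix 1

PROOF OF THEOREM 1. The last $a_i$ finishes no earlier than $N$, so every feasible schedule has duration at least $2N+1$. The incumbent value therefore never falls below $2N+1$. In particular it never equals the critical path length $N+2$, and the search does not stop early.

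For a sequence $\pi(1),\ldots,\pi(m)$ of distinct chains, consider the following partial schedule at decision point $m$. Activity $a_{\pi(t)}$ finished at time $t$ for each $t\le m$. Activity $c_{\pi(t)}$ is in progress with finish time $t+N$ for each $t<m$. Nothing else is scheduled. We show by induction that, for $m\le N-3$, the procedure reaches exactly these partial schedules at decision point $m$ and saves the cutset of each.

A cutset determines the set of scheduled activities, and hence $m$, $\pi(m)$ and the set of activities in progress. Two of the above partial schedules with the same cutset thus have vectors of finish times that are permutations of each other, with all entries exceeding $m$. One dominates the other only if they coincide. So the cutset rule fathoms none of them.

Now let $m\le N-4$. The two rules that start one or two activities outright apply only when nothing is in progress, that is, when $m\le1$. At those times every eligible activity can overlap at least two unscheduled activities $c_j$, so neither rule applies. The minimal delaying alternatives delay all remaining $a_i$ but one. They delay nothing started before $m$, so the left-shift rule is not invoked.

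After any such delay the critical path has length $m+N+3$. The critical sequence bound adds at most 1, because only unit activities need the resource. The bound is thus at most $2N$, and no branch is fathomed. This completes the induction. There are $N!/6$ sequences of length $N-3$. ∎

PROOF OF THEOREM 2. Take an optimal schedule with the least sum of start times. Suppose that $s_i>0$ and that no activity finishes at $s_i$. Then all predecessors of $i$ finish by $s_i-1$. Also, every activity in progress in period $s_i-1$ is in progress together with $i$ in period $s_i$. Hence $i$ can start one period earlier, a contradiction.

In an event schedule, attach each activity with $s_i=0$ to a root, and attach each other activity to one that finishes at $s_i$. Order the children of each vertex arbitrarily and replace names by durations. The result is a plane tree with $n$ labelled nonroot vertices, and it determines the skeleton. There are at most $4^n$ shapes, encoded by bracket sequences, and at most $\delta^n$ labellings. List them all, discarding those with the wrong multiset of durations. Every schedule with a listed skeleton is an event schedule. ∎

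PROOF OF THEOREM 3. Let $p_1,\ldots,p_\delta$ be the lengths, with repetitions if necessary, and put
$$Z_h=\Big\{\sum_j z_jp_j:\ z\in\mathbb Z^\delta,\ \sum_j|z_j|\le h\Big\}.$$
Let $u=\lceil16/\varepsilon^2\rceil$ and $h^*=\delta u$. The number of vectors $z$ defining $Z_{h^*}$ is at most
$$2^\delta\binom{h^*+\delta}{\delta}\le(6(u+1))^\delta.$$
We have $6(u+1)\le100/\varepsilon^2$ and $6(u+1)\le8(u-1)\le\binom u2\varepsilon^2\le(1+\varepsilon)^u$. Hence

$$|Z_{h^*}|\le V\quad\text{and}\quad|Z_{h^*}|\le(1+\varepsilon)^{h^*}. \tag{5}$$

Put $a=\lfloor\varepsilon n/V\rfloor$, so that $a\ge1$ and $a\ge\varepsilon n/(2V)$. Start with the whole line uncolored. While at least $a$ ends are uncolored, perform the following round.

Choose a shortest closed interval $I$ that contains $a$ uncolored ends. No translate of $I$ contains more than $a$ of them, since the first $a$ would then span a shorter interval. Let $m_h$ be the number of uncolored ends in $I+Z_h$. Then $m_0=a$, and (5) gives $m_{h^*}\le(1+\varepsilon)^{h^*}a$. So some $h<h^*$ satisfies
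$$m_{h+1}\le(1+\varepsilon)m_h.$$
Give a new color to all uncolored points of $I+Z_h$.

After the last round, give one more color to the rest of the line. Each color contains at most $aV\le\varepsilon n$ ends.

Charge a split slot to the round in which one of its ends is first colored. Its other end is then uncolored and lies in $(I+Z_{h+1})\setminus(I+Z_h)$. That round is therefore charged at most $m_{h+1}-m_h\le\varepsilon m_h$ slots. The numbers $m_h$ chosen in the different rounds add up to at most $2n$, so at most $2\varepsilon n$ slots are split.

There are at most $2n/a\le4V/\varepsilon$ rounds, and each uses at most $V$ translates of $I$. Cutting on both sides of every translate leaves at most $1+8V^2/\varepsilon\le\kappa$ monochromatic intervals, some of which may be single points. Since $V\le n$, the construction takes polynomial time. ∎

PROOF OF THEOREM 4. Under (4), a start at time $t$ moves into $(t,t+\frac12)$ and a finish at time $t$ moves into $(t-\frac12,t)$. Thus the slot of $i$ ends before that of $j$ begins if and only if $s_i+d_i\le s_j$.

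The slots that contain a left end $y\in(t,t+\frac12)$ belong to activities in progress in period $t$. They include all such activities when $y$ is the last left end in that interval. Resource use can rise only in a period in which some activity starts. The tests are therefore equivalent to (2) and (3).

Let $y$ have color $\gamma$. The test at $y$ depends only on which activity starts at $y$ and on the side of $y$ on which every other end lies. The placement and the local arrangement for $\gamma$ give the exact slot of each activity that is in a split slot or has color $\gamma$. These include the activity starting at $y$. Any other activity has both ends in prescribed cells of another color. Each such cell lies wholly on one side of $y$. ∎

PROOF OF THEOREM 5. Correctness follows from Theorems 2 and 4. If $n<V/\varepsilon$, a skeleton has at most $n!\le(V/\varepsilon)^n$ assignments. Otherwise it has at most $n^{2\varepsilon n}\kappa^{2n}$ placements and $O(n)$ colors. Each color has at most $\varepsilon n/2$ unsplit slots, and hence at most $n^{\varepsilon n/2}$ local arrangements.

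Now $n^{\varepsilon n}\le2^{2\delta n}$, and $2\le1/\varepsilon\le\lambda$ gives $\log\kappa=O(\delta\log\lambda)$. Multiplying by the $(4\delta)^n$ skeletons proves the time bound. The enumerations are nested loops over objects of polynomial size. ∎

PROOF OF THEOREM 6. For the upper bound, take a union over the listed skeletons of optimal duration and over their successful placements. For each placement form a product. Its factors are the inputs for the split slots and, for each color that has activities, the union of the passing local arrangements. If $n<V/\varepsilon$, take the union of the feasible assignments directly. By Theorems 2 and 4 this generates exactly the optimal event schedules, and the preceding count bounds its size.

The lower bound has five parts. We build a network of wires that has no small balanced cut, and then a project whose optimal schedules encode symbols on those wires. Write $[m]=\{0,\ldots,m-1\}$. The function $\delta\log\lambda$ is concave in $\delta$, so it tends to infinity with $n$, uniformly for $2\le\delta\le\frac12\log n$.

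*(a) Matchings with few differences.* Put $\varphi=1/(216\sqrt\lambda)$. We find an integer $G$ and matchings $M_0,\ldots,M_{\mu-1}$ on $[G]$, with $\mu\le\log n$, such that:

1. $G\le2n^{1/16}$ and $\log G=\Omega(\delta\log\lambda)$;
2. the edges $\{g,g'\}$ have at most $\delta-1$ different values of $|g-g'|$;
3. every $S\subseteq[G]$ is left by at least $\varphi\min(|S|,G-|S|)$ edges per matching, on average over the matchings.

If $\delta\le8$, take $G=\lfloor\sqrt{\log n}\rfloor$ and divide the path $0,1,\ldots,G-1$ into two matchings. A nonempty proper subset is left by at least one edge of the path. Property 3 therefore holds with $1/G\ge\varphi$ in place of $\varphi$, and the other two are clear.

If $\delta\ge9$, let $\rho=\lfloor(\delta-1)/2\rfloor\ge4$ and take a prime $G$ between $\lambda^{\rho/8}$ and $2\lambda^{\rho/8}$. Property 1 follows from $\delta/3\le\rho\le\delta/2$ and $\log\lambda\le\lambda$. Put $\theta=G^{-2/\rho}/12$, which is at least $1/G$ for large $n$.

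Choose $q_1,\ldots,q_\rho$ independently and uniformly in $\mathbb Z_G$, and let $\|\cdot\|$ denote distance to the nearest integer. For a nonzero $\xi\in\mathbb Z_G$, the event $\|\xi q_j/G\|<\theta$ has probability at most $3\theta$. It occurs for at least half the indices $j$ with probability at most $2^\rho(3\theta)^{\rho/2}=1/G$. We can thus fix the $q_j$ so that, for every $\xi\ne0$, at least half the indices satisfy $\|\xi q_j/G\|\ge\theta$.

Use $|1-e^{2\pi\mathrm iy}|\ge4\|y\|$ and Parseval's identity. For the indicator $f$ of $S$ they give
$$\sum_j\sum_g\big(f(g+q_j)-f(g)\big)^2\ \ge\ 8\rho\theta^2\,\frac{|S|(G-|S|)}G\ \ge\ 4\rho\theta^2\min(|S|,G-|S|).$$
For $q_j\ne0$ the edges $\{g,g+q_j\bmod G\}$ form a cycle, which we divide into three matchings. For $q_j=0$ take three empty matchings. Then $\mu=3\rho$, and there are at most $2\rho\le\delta-1$ differences. Property 3 holds because $\frac43\theta^2=G^{-4/\rho}/108\ge\varphi$.

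*(b) Registers and wires.* Let $B$ be the largest multiple of $\mu$ with $3GB^2\le n$, and put $N=GB^2$. For large $n$ we have $N\ge n/4$, $B\ge n^{2/5}$ and $G^2\le B$. Define $M_j=M_{j\bmod\mu}$ for $j\in[B]$.

There is an absolute constant $\Delta$ such that, for all large $B$, some graph $Y$ on $[B]$ of maximum degree at most $\Delta$ has the following property: every set $S$ of at most $B/2$ vertices is left by at least $|S|$ edges (Bollobás 1988). Put
$$L=\Big\lfloor\frac{\log B}{4\Delta}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\log G}2\Big\rfloor.$$
Then $\varphi L=\Omega(\delta\sqrt\lambda)$, and so

$$\min(\varphi L,\ell)=\Omega(\delta\log\lambda). \tag{6}$$

The horizon $T=GB$ consists of $G$ weeks of $B$ days. Day $t$ of week $g$ is period $gB+t$. For each $j\in[B]$ this period holds a *wide register* $w(g,t,j)$ and a *narrow register* $v(g,t,j)$. There are $N$ registers of each kind.

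*Wires* join registers of the same period:

- for each edge $jj'$ of $Y$, an $L$-bit wire of *type* $jj'$ joins $w(g,t,j)$ and $w(g,t,j')$;
- for each $j$, an $\ell$-bit wire of *type* $j$ joins $w(g,t,j)$ and $v(g,t,j)$.

*Twins* are registers of different periods:

- $w(g,t,j)$ and $w(g',t,j)$ are twins when $\{g,g'\}\in M_j$;
- $v(g,t,j)$ and $v(g,j,t)$ are twins when $t\ne j$.

Each register has at most one twin. A *position* is a pair of twins or a register without a twin.

*(c) Balanced cuts are large.* Mark each register 0 or 1, with equal marks on twins. Suppose that between $N/3$ and $2N/3$ wide registers are marked 1. We claim that the wires joining different marks carry in total at least

$$\beta=\frac N{20}\min(\varphi L,\ell) \tag{7}$$

bits.

Let $f(g,t)$ be a majority mark among the wide registers of period $(g,t)$. Call a wide register *dissenting* if its mark differs from the majority mark of its period, and let $D$ be the number of dissenting registers. By the choice of $Y$, at least $D$ wires of $L$ bits are cut. This proves the claim if $D\ge\varphi N/20$, so assume $D<\varphi N/20$.

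Let $F(t)$ be a majority value of $f(g,t)$ over the weeks $g$, and let $D'$ count the periods with $f(g,t)\ne F(t)$. A pair of wide twins whose periods have different values of $f$ contains a dissenting register. These pairs are disjoint. Applying property 3 to $S=\{g:f(g,t)=1\}$ for each $t$ therefore gives $D\ge\varphi BD'$.

Call $w(g,t,j)$ *exceptional* if its mark is not $F(t)$. There are at most $D+BD'\le2D/\varphi<N/10$ exceptional registers. So the fraction of days with $F(t)=1$ lies between $7/30$ and $23/30$. Hence more than $0.17N$ triples $(g,t,j)$ have $F(t)=1$ and $F(j)=0$. Each such triple gives a sequence
$$w(g,t,j),\quad v(g,t,j),\quad v(g,j,t),\quad w(g,j,t),$$
and these sequences are disjoint. More than $0.07N$ of them contain no exceptional register. In each of those, the outer marks differ and the inner marks agree, so an $\ell$-bit wire is cut. This proves (7).

*(d) The project.* A *track* is the set of wide registers with given $(g,j)$, or the set of narrow registers with given $(t,j)$. All registers of a track meet the same wire types. The twin relation pairs whole tracks, and in each pair one track is the earlier at every position. A *bundle* is such a pair of tracks, or a track without a twin. A wide bundle has $B$ positions and a narrow bundle has $G$.

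A *message* puts a symbol with the proper number of bits on every wire. The *word* of a position lists the symbols at its registers, by track and wire type. A wide bundle has at most $2^{2\Delta L+2\ell}\le\sqrt B\,G\le B$ possible words. A narrow bundle has at most $2^{2\ell}\le G$.

The *profile* of a message gives the multiset of words in each bundle. A bundle with $m$ positions has at most $\binom{2m-1}m\le4^m$ possible multisets, so there are at most $16^N$ profiles. Fix a profile whose set $X$ of messages contains at least a fraction $16^{-N}$ of all messages.

For each bundle, create one chain for each word in its multiset, counting repetitions. The chain has one unit *register activity* for each track of the bundle, which carries that track's part of the word. The activity of the earlier track precedes the other. If the bundle consists of wide tracks in weeks $g<g'$, insert between them a *delay activity* of duration $(g'-g)B-1$ and requirement zero.

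Add a chain of unit *clock activities* $z_0\to\cdots\to z_{T-1}$. There are now at most $2N+N/2+T\le n$ activities. Bring the number up to $n$ with unit successors of $z_{T-2}$ that have requirement zero. By property 2 there are at most $\delta$ durations.

Requirements are written with one digit for each track and one for each wire type. The base is $4N\cdot2^{L+\ell}$, so no carry occurs when requirements of register activities are added, and each requirement has $O(n\log n)$ bits. Call one end of each wire its head. For type $jj'$ this is the end with the smaller index, and for type $j$ it is the wide end.

A register activity has digit 1 at its own track. For each $y$-bit wire type on which it carries a symbol $\sigma$, read as an integer, it has digit $\sigma$ if its track is at the head and $2^y-1-\sigma$ otherwise. Its other digits are zero.

Let $U_\tau$ have digit 1 at every track with a register in period $\tau$, digit $2^y-1$ at every $y$-bit wire type, and zeros elsewhere. The availability is $b=\max_\tau U_\tau$, and $z_\tau$ requires $b-U_\tau$.

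Every message in $X$ gives a feasible schedule of duration $T$: put each chain at a position that has its word. In that schedule the register activities use exactly $U_\tau$ in each period $\tau$. Their total requirement is therefore $\sum_\tau U_\tau$. The clock shows that $T$ is optimal.

Conversely, take any schedule of duration $T$. The clock leaves at most $U_\tau$ units in period $\tau$, so the register activities use exactly $U_\tau$ in every period. The track digits show that each register is occupied by exactly one activity of its track. The wire digits then show that the two ends of each wire carry the same symbol.

Number the positions of a two-track bundle in time order. Precedence prevents the last activity of a chain from taking an earlier position than its first activity. Both tracks are filled bijectively, so the two activities take the same position, and the delay activities have no slack. Thus every optimal schedule encodes a message in $X$. Because of the clock, it is an event schedule.

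*(e) Counting gates.* Suppose that a pure dynamic program generates exactly the optimal schedules of this project. Give each activity on the earlier or only track of a wide bundle a weight equal to the number of tracks in that bundle. Give all other activities weight zero. The total weight is $N$.

Follow a derivation of an optimal schedule downward from the output, taking the input with the heavier scope at each product. The first gate whose scope has weight at most $2N/3$ has weight greater than $N/3$. Thus every optimal schedule has a derivation through such a *balanced* gate.

Fix a balanced gate with scope $A$, and let $s$ and $s'$ have derivations through it. Exchanging the subderivations at this gate shows that the hybrid schedule, equal to $s$ on $A$ and to $s'$ elsewhere, is also generated. It is therefore optimal. Each register is occupied exactly once in both the hybrid and $s'$, so the activities of $A$ occupy the same set of registers in $s$ as in $s'$.

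Mark the registers of a position 1 if its earlier or only register is occupied by an activity of $A$, and 0 otherwise. This marking depends only on the gate. The number of wide registers marked 1 is the weight of $A$, so (7) applies.

Consider a wire that joins different marks. At its end marked 1, the hybrid has the same chain as $s$. At its end marked 0, the hybrid has the same chain as $s'$. The hybrid encodes a message, so the wire has the same symbol in $s$ and $s'$.

The schedules derived through one balanced gate therefore agree on at least $\beta$ bits. They encode at most a fraction $2^{-\beta}$ of all messages. Since the balanced gates together account for all of $X$, there are at least $2^{\beta-4N}$ of them. By (6), (7), $N\ge n/4$ and $\delta\log\lambda\to\infty$, this number is $2^{\Omega(n\delta\log\lambda)}$. ∎
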